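\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\marg}{\mathrm{marg}}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Rate}{\mathsf R}

\title{\bf Noise Thresholds for Tangent-Linearized Gaussian Inference\\
on Manifolds of Positive Reach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian can be placed on a manifold by projecting it (marginalization) or by
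restricting its density (conditioning). We ask how much total variance
$\tr\Sigma$ the tangent linearization of each operation tolerates, uniformly
over manifolds of reach $\rho$ in all ambient dimensions. For marginalization
with arbitrary covariance the threshold is exactly $2\rho^2$. Linearization thus
survives after the sample has left the tubular neighborhood, until its distance
from the base point reaches $\sqrt2\,\rho$. For covariances of bounded condition
number, conditioning tolerates strictly more noise than marginalization. It is
stable below $2e\rho^2$, whereas marginalization can always be made to fail above
$\frac{27}{8}\rho^2$. For isotropic covariances we give an exact formula for the
conditioning threshold in terms of the rate of spherical codes, which places it
between $6.23\rho^2$ and $9.70\rho^2$. All counterexamples are compact and
connected.
\end{abstract}

\section{Introduction}\label{sec:intro}
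Constrained estimators report uncertainty on a manifold $\M\subset\R^n$, and they
usually compute it on a tangent space. Guo, Forbes and Barfoot~\cite{GFB} give
the formulas for two operations on $X\sim\mathcal N(\mu,\Sigma)$:
\begin{itemize}
\item \textbf{Marginalization:} $P_\marg$ is the law of a point of $\M$ nearest
to $X$.
\item \textbf{Conditioning:} $P_\cond$ is the Gaussian density times the surface
measure of $\M$, normalized.
\end{itemize}
Seo, Lee and Sim~\cite{SLS} bound the $W_2$ error of linearizing each operation.
From low-dimensional experiments they propose the test
$\sqrt{\|\Sigma\|_\op}\lesssim\rho/6$, where $\rho$ is the reach, and observe that
conditioning deteriorates before marginalization. They leave joint diagnostics
for many variables open. In that setting every direction can have small variance
while $\tr\Sigma$ is comparable to $\rho^2$. This leads to our question:
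\textbf{how much total variance does each linearization tolerate, and which one
fails first?}

The estimates we know that use only the reach stop at the boundary of the tubular
neighborhood. The marginalization bound of~\cite{SLS} treats all mass beyond
radius $\rho/2$ as error. Shen et al.~\cite{Shen} work with isotropic noise and
$\tr\Sigma\le c\rho^2$. Zhou, Zhang and Wright~\cite[App.~C.2]{ZZW} control the
projected point at the intrinsic scale as long as the noise norm is below $\rho$.
Manifold fitting can handle larger noise, but it uses global information such as
a volume bound~\cite{FILN}.

Beyond the tube, the danger is a jump to a distant sheet of $\M$. This is
Shannon's threshold effect~\cite{Shannon}, and our arguments draw on coding
theory. In Hamming space, short decoding lists imply unique decoding under random
noise~\cite{PSW,KH}. For lattices, the Gaussian mass has been compared with the
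Gaussian measure of the Voronoi cell~\cite{CDLP}, and smoothing bounds have been
derived from spherical code bounds~\cite{DDRT}. Those results concern discrete
codes. To our knowledge, the thresholds below are new.

Write $t=\tr\Sigma/\rho^2$, and let $\mu\in\M$ and $\|\Sigma\|_\op\to0$. We prove
the following for every intrinsic dimension $d$.
\begin{itemize}
\item Marginalization has error $O(d\|\Sigma\|_\op/\rho)$ for $t<2$, with a
constant depending only on $t$. For each $t>2$ the error can be as large as
$2\rho$. We also find the threshold when $\mu\notin\M$.
\item If $\Sigma$ has bounded condition number, conditioning has error
$O(\|\Sigma\|_\op/\rho)$ for $t<2e\approx5.44$. For $t>27/8$, every sequence of
covariances admits manifolds on which marginalization fails. The worst-case order
of failure is therefore the reverse of the one seen on the circle in~\cite{SLS}.
\item For isotropic $\Sigma$, the conditioning threshold is exactly
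$\inf_{r\ge2}r^2/(2\Rate(r))$, where $\Rate$ is the rate of spherical codes.
\end{itemize}
Corollary~\ref{cor:main} collects the thresholds.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\M\subset\R^n$ is a smooth embedded submanifold of dimension
$1\le d<n$, closed as a set and without boundary, with reach at least $\rho$. The
linearization point is $\tilde\mu\in\M$, its tangent space is $T$, and the offset
$\delta:=\mu-\tilde\mu$ satisfies $\delta\perp T$ and $\|\delta\|<\rho$.
\emph{We translate and scale so that $\tilde\mu=0$ and $\rho=1$.} For
$\Sigma\succ0$ put
\[
\xi:=X-\mu,\qquad \lambda:=\|\Sigma\|_\op,\qquad s:=\sqrt{d\lambda}.
\]
Balls $B(x,r)$ are closed, $B(r):=B(0,r)$, and $B_T(r):=T\cap B(r)$. A set is
$\eta$-separated if its pairwise distances are at least $\eta$. The letter $C$
denotes universal constants, and subscripts indicate dependence on parameters.

\paragraph{Reach and charts}
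Let $\Pi_p$ be the orthogonal projector onto $T_p\M$, and $\Pi_p^\perp:=I-\Pi_p$.
By Federer~\cite[Thm.~4.18]{Federer}, reach at least $1$ is equivalent to
\begin{equation}\label{eq:federer}
\|\Pi_p^\perp(q-p)\|\le\tfrac12\|q-p\|^2\qquad(p,q\in\M).
\end{equation}
For $\|p-q\|<2$, Boissonnat, Lieutier and Wintraecken~\cite{BLW} show that both the
geodesic distance and the angle between the tangent spaces are at most
$2\arcsin(\|p-q\|/2)$. In particular,
\begin{equation}\label{eq:blw}
d_\M(p,q)<\pi,\qquad\|\Pi_p-\Pi_q\|_\op\le\|p-q\|.
\end{equation}
The next two lemmas are standard in substance. We prove them to show that the
constants do not depend on $n$.

\begin{lemma}[Graph charts]\label{lem:chart}
There is a smooth $2$-Lipschitz map $\Psi:B_T(1/5)\to\M$ with $\Psi(0)=0$ and
$\Pi_0\Psi(v)=v$, whose image contains $\M\cap B(1/5)$, and such that $D\Psi$ is
$6$-Lipschitz in operator norm. The same holds at every point of $\M$.
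\end{lemma}

\begin{proof}
For $y,y'\in U:=\M\cap B(1/4)$, \eqref{eq:federer} and \eqref{eq:blw} give
$\|\Pi_0^\perp(y'-y)\|\le\frac12\|y'-y\|$. Hence
$\|\Pi_0(y'-y)\|\ge\frac{\sqrt3}2\|y'-y\|$. So $\Pi_0$ is injective on $U$, is a
local diffeomorphism where $\|y\|<1/4$, and sends points of norm $1/4$ to points
of norm at least $\sqrt3/8>1/5$. The part of $\Pi_0U$ in the open ball of radius
$\sqrt3/8$ of $T$ is therefore open, closed and nonempty, so it is the whole
ball. Let $\Psi$ be the inverse map.

Put $y=\Psi(v)$, $y'=\Psi(v')$, $w=D\Psi(v)u$ and $w'=D\Psi(v')u$. Since
$w-w'\perp T$, \eqref{eq:blw} gives
\[
\tfrac34\|w-w'\|\le\|\Pi_{y'}^\perp(w-w')\|=\|(\Pi_y-\Pi_{y'})w\|
\le4\|v-v'\|\,\|u\|.\qedhere
\]
\end{proof}

For a bounded Borel set $E\subset\R^n$, let $N(E)$ be the largest size of a
$2$-separated subset of $E$.

\begin{lemma}[Packing]\label{lem:pack}
For $\eta\le1$, an $\eta$-separated subset of $\M\cap E$ has at most
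$(C/\eta)^dN(E)$ points, and $\Vol(\M\cap E)\le C^dN(E)$. The factor $N(E)$ may be
omitted if $E$ is an open ball of radius $2$ centered on $\M$. Moreover,
\begin{equation}\label{eq:rankin}
N(B(x,b))\le\frac{2}{2-b^2}\qquad(x\in\R^n,\ 0<b<\sqrt2).
\end{equation}
\end{lemma}

\begin{proof}
A chart image has volume at most $C^d$ and contains at most $(C/\eta)^d$ points of
an $\eta$-separated set. In particular, for $q\in\M$ the set $\M\cap B(q,1/5)$ is
covered by $C^d$ balls of radius $1/10$ centered on $\M$. By induction, a geodesic
ball of radius $j/10$ is covered by $C^{jd}$ such balls. Take $j=32$ and use
\eqref{eq:blw}. After enlarging $C$, the part of $\M$ in an open ball of radius
$2$ centered on $\M$ lies in $C^d$ chart images. At most $N(E)$ such open balls
cover $\M\cap E$, namely those centered at a maximal $2$-separated subset.

Inequality \eqref{eq:rankin} is due to Blichfeldt and
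Rankin~\cite{Blichfeldt,Rankin}. If $y_1,\dots,y_L\in B(x,b)$ are $2$-separated,
then $4L(L-1)\le\sum_{i,j}\|y_i-y_j\|^2\le2L\sum_i\|y_i-x\|^2\le2L^2b^2$.
\end{proof}

\paragraph{Spherical codes}
Let $A_n(r)$ be the largest size of a $2$-separated subset of the sphere of radius
$r$ in $\R^n$, and let $\Rate(r):=\limsup_n n^{-1}\log A_n(r)$. Write
$N_n(r):=N(B(r))$ for the ball in $\R^n$. Lifting the ball to a hemisphere gives
$A_n(r)\le N_n(r)\le A_{n+1}(r)$, so $N_n$ has the same rate. Comparing volumes
gives $N_n(r)\le(1+r)^n$. For $r\ge2$, the Chabauty--Shannon--Wyner and
Kabatiansky--Levenshtein bounds~\cite{KL}, \cite[Ch.~1]{CS} state that
\begin{equation}\label{eq:codes}
-\tfrac12\log\big(1-(1-2/r^2)^2\big)\le\Rate(r)\le\tfrac12\log(r^2/c_0),
\qquad c_0:=2^{1.198}.
\end{equation}
We will need the two constants
\begin{equation}\label{eq:t12}
t_1:=\inf_{r\ge2}\frac{r^2}{4(1-e^{-2\Rate(r)})},\qquad
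t_2:=\inf_{r\ge2}\frac{r^2}{2\Rate(r)}.
\end{equation}

\paragraph{Gaussian inequalities}
See~\cite{Ledoux,Vershynin} for the standard tools used here. Let $\Phi$ be the
standard normal distribution function, and let $A^\eta$ be the closed
$\eta$-neighborhood of a compact set $A$. Gaussian isoperimetry gives
\begin{equation}\label{eq:iso}
\Phi^{-1}(\Prob(X\in A^\eta))\ge\Phi^{-1}(\Prob(X\in A))+\eta/\sqrt\lambda.
\end{equation}
With $m^2:=\E\|X\|^2=\|\delta\|^2+\tr\Sigma$, we have
\begin{equation}\label{eq:norm}
\E\|X\|^4\le3m^4,\qquad\Prob(\|X\|>m+u)\le e^{-u^2/(2\lambda)}\quad(u\ge0).
\end{equation}
Let $f$ be an $L$-Lipschitz map into $\R^n$ with $f(0)=0$, defined on a compact
subset of the ball of radius $2$ in $\R^{2d}$. The Sudakov--Fernique inequality
gives $\E\sup\langle f,\xi\rangle\le2L\sqrt{2d\lambda}$, so by concentration
\begin{equation}\label{eq:sup}
\big\|\sup\langle f,\xi\rangle\big\|_{L^8}\le CLs.
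\end{equation}
Finally, for a standard Gaussian $G\in\R^n$ with $n\ge2$, and $a\ge0$,
\begin{equation}\label{eq:cap}
\Prob(G_1\ge a\|G\|)\le(1-a^2)_+^{(n-1)/2}.
\end{equation}
This follows by conditioning on $G_2,\dots,G_n$ and using
$\Prob(|G_1|\ge x)\le e^{-x^2/2}$.

\subsection{Exact and linearized laws}
Let $g:\R^n\to\M$ be any measurable nearest-point map, and let
$\varphi_{\mu,\Sigma}$ be the density of $X$. The exact laws are
$P_\marg:=\mathcal L(g(X))$ and $dP_\cond\propto\varphi_{\mu,\Sigma}\,d\Vol_\M$.
Replacing $\M$ by $T$ gives Gaussians $Q_\marg$ and $Q_\cond$ on $T$. For
conditioning we always take $\delta=0$. Both Gaussians are then centered, with
covariance at most $\lambda I_T$. We measure errors by $W_2$, the infimum of
$(\E\|Y-Y'\|^2)^{1/2}$ over couplings in $\R^n$.

The surrogates of~\cite{GFB,SLS} are $\widehat P_\bullet=\bar R_\#Q_\bullet$, for
$\bullet\in\{\marg,\cond\}$ and a retraction $\bar R:T\to\M$. Suppose that
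$\|\bar R(v)-v\|\le\frac{\kappa_R}2\|v\|^2$ on $T$. This holds, for example, for
$\Psi$ extended by $0$, with $\kappa_R=10$. The fourth-moment bound gives
\begin{equation}\label{eq:retr}
W_2(\widehat P_\bullet,Q_\bullet)\le\kappa_R\,d\lambda.
\end{equation}
It therefore suffices to compare $P_\bullet$ with $Q_\bullet$.

\subsection{Noise thresholds}
Fix $d$ and $K\in[1,\infty]$. Let $e_\bullet(t,K,\ell)$ be the supremum of
$W_2(P_\bullet,Q_\bullet)$ over all $n$, $\M$ and $\Sigma$ with
\[
\delta=0,\qquad\tr\Sigma\le t,\qquad
\lambda/\lambda_{\min}(\Sigma)\le K,\qquad\lambda\le\ell.
\]
Call $t>0$ \emph{safe} if $e_\bullet(t,K,\ell)=o(\sqrt\ell)$ as $\ell\to0$. That
is, the error is negligible relative to the largest permitted standard deviation.
The \emph{threshold} $t_\bullet(K)$ is the supremum of the safe $t$, or $0$ if
there is none. It is nonincreasing in $K$. By \eqref{eq:retr}, using
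$\widehat P_\bullet$ with bounded $\kappa_R$ gives the same thresholds.

\section{$W_2$ stability of marginalization beyond the reach}\label{sec:marg}
In \cite[Thm.~III.1]{SLS} the error is split into a local term and the tail
outside a radius $r<1/2$. We obtain such a splitting for every $r<\sqrt2$.

\begin{theorem}[Localization up to $\sqrt2$ times the reach]\label{thm:marg}
Let $1\le r<\sqrt2$, and put $\Delta:=\sqrt2-r$, $\gamma:=1-\|\delta\|$ and
$\varepsilon:=\Prob(\|X\|>r)$. For every $\Sigma\succ0$,
\begin{equation}\label{eq:marg}
W_2(P_\marg,Q_\marg)\le
\frac{C\log(e/(\gamma\Delta))}{\gamma^2\Delta}\;s\,(s+\|\delta\|)
+4m\,\varepsilon^{1/4}.
\end{equation}
\end{theorem}

We couple $Y:=g(X)$ with $V:=\Pi_0X$. The first lemma treats the case in which $Y$
stays near the origin. It does not need $X$ to lie in the tube. The second lemma
shows that $Y$ rarely leaves.

\begin{lemma}[Local comparison]\label{lem:local}
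$\big\|(Y-V)\mathbf 1_{\{\|Y\|\le1/5\}}\big\|_{L^2}\le C\gamma^{-2}s(s+\|\delta\|)$.
\end{lemma}

\begin{proof}
Let $\Gamma(v):=D\Psi(v)-D\Psi(0)$, so that $\|\Gamma(v)\|_\op\le6\|v\|$. Define
\[
Z:=\sup_{\|v\|\le1/5}\|D\Psi(v)^\top\xi\|,\qquad
H(a):=\sup_{\|v\|\le\min(a,1/5)}\|\Gamma(v)^\top\xi\|.
\]
Apply \eqref{eq:sup} to $(v,u)\mapsto D\Psi(v)u$ and to
$(w,u)\mapsto\Gamma(\min(a,1/5)w)u$, where $\|u\|,\|w\|\le1$. This gives
$\|Z\|_{L^8}\le Cs$ and $\|H(a)\|_{L^8}\le Cas$.

Suppose $\|Y\|\le1/5$, and write $Y=\Psi(v)$ with $\|v\|\le\|Y\|$. Since
$\|X-Y\|\le\|X\|$, inequality \eqref{eq:federer} gives
\[
\|Y\|^2\le2\langle\delta,Y\rangle+2\int_0^1\langle\xi,D\Psi(\tau v)v\rangle\,d\tau
\le\|\delta\|\,\|Y\|^2+2Z\|Y\|.
\]
Thus $\|Y\|\le U:=2Z/\gamma$. Next, $X-Y$ is normal to $\M$ at $Y$, so
\[
0=D\Psi(v)^\top(X-Y)=V-v+\Gamma(v)^\top(\xi+\delta-Y).
\]
Together with $\|Y-v\|\le\|Y\|^2/2$, this yields
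\[
\|Y-V\|\le H(U)+6\|\delta\|U+7U^2.
\]
Put $a_0:=\|U\|_{L^8}\le Cs/\gamma$. The last two terms have $L^2$ norm at most
$6\|\delta\|a_0+7a_0^2$. Since $H$ is nondecreasing, the H\"older and Markov
inequalities give
\[
\|H(U)\|_{L^2}\le\|H(a_0)\|_{L^2}
+\sum_{j\ge0}\|H(2^{j+1}a_0)\|_{L^4}\,\Prob(U>2^ja_0)^{1/4}
\le Ca_0s\Big(1+\sum_{j\ge0}2^{j+1}2^{-2j}\Big).\qedhere
\]
\end{proof}

The second lemma is a Gaussian counterpart of the passage from list decoding to
unique decoding in~\cite{PSW,KH}. Here \eqref{eq:rankin} bounds the list size, and
isoperimetry lets us treat arbitrary covariances.

\begin{lemma}[Escape probability]\label{lem:escape}
In the setting of Theorem~\ref{thm:marg},
\[
p:=\Prob\big(\|Y\|>1/5,\ \|X\|\le r\big)\le
\Big(\frac{C}{\gamma\Delta}\Big)^{d+1}
\exp\Big(-\frac{\gamma^2\Delta}{5000\,\lambda}\Big).
\]
\end{lemma}

\begin{proof}
Put $\eta:=\gamma\Delta/250$, and let $\mathcal Z$ be a maximal $\eta$-separated
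subset of $\M\setminus B(1/5)$. On the event in question, $X$ lies in one of the
sets
\begin{equation}\label{eq:Az}
A_z:=\{x\in B(r):\|x-z\|\le\|x\|+\eta\},\qquad z\in\mathcal Z.
\end{equation}
For $x\in A_z$, squaring gives $2\langle x,z\rangle\ge\|z\|^2-4\eta$. By
\eqref{eq:federer}, $2\langle\delta,z\rangle\le\|\delta\|\,\|z\|^2$. Since
$\|z\|>1/5$, it follows that $\langle x-\delta,z/\|z\|\rangle\ge\gamma/10-10\eta$.
Therefore
\[
A_z^\eta\subset B(z,r+2\eta)\cap\{x:\langle x-\delta,z/\|z\|\rangle\ge\gamma/20\}.
\]
For nonempty $A_z$ we can thus write $\Prob(X\in A_z^\eta)=\Phi(-a)$ with
$a\ge\gamma/(20\sqrt\lambda)$. We have $\Phi(-a-b)\le e^{-ab}\Phi(-a)$ for
$a,b\ge0$, so \eqref{eq:iso} gives
\[
\Prob(X\in A_z)\le\Phi(-a-\eta/\sqrt\lambda)
\le e^{-\gamma\eta/(20\lambda)}\,\Prob(\|X-z\|\le r+2\eta).
\]
Summing over $z$,
\[
p\le e^{-\gamma\eta/(20\lambda)}\;\E\,\#\big(\mathcal Z\cap B(X,r+2\eta)\big).
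\]
Since $2-(r+2\eta)^2\ge\Delta$, Lemma~\ref{lem:pack} bounds the count by
$2(C/\eta)^d/\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marg}]
Since $0\in\M$, we have $\|Y\|\le2\|X\|$ and $\|Y-V\|\le3\|X\|$. Split the coupling
cost over the events of the two lemmas and the event $\{\|X\|>r\}$. On the last
one, use H\"older's inequality and \eqref{eq:norm}. This gives
\begin{equation}\label{eq:split}
W_2(P_\marg,Q_\marg)\le C\gamma^{-2}s(s+\|\delta\|)+3r\sqrt p+4m\,\varepsilon^{1/4}.
\end{equation}
By Lemma~\ref{lem:escape}, $p\le\exp(d(\alpha-\beta/s^2))$ with
$\alpha:=2\log(C/(\gamma\Delta))\ge1$ and $\beta:=\gamma^2\Delta/5000$. If
$s^2\le\beta/(2\alpha)$, then $\sqrt p\le e^{-\beta/(4s^2)}\le4s^2/\beta$.
Otherwise $\sqrt p\le1\le2\alpha s^2/\beta$. In both cases \eqref{eq:marg} follows.
\end{proof}

\paragraph{Trace criterion}
If $\|\delta\|^2+\tr\Sigma<2$, choose $r\in(\max(m,1),\sqrt2)$. By \eqref{eq:norm},
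the tail term is at most $4me^{-(r-m)^2/(8\lambda)}$. In particular,
\begin{equation}\label{eq:trace}
\delta=0,\quad\tr\Sigma\le t<2\quad\Longrightarrow\quad
W_2(P_\marg,Q_\marg)\le C_t\,d\lambda.
\end{equation}

\paragraph{Isotropic specialization}
Rotational symmetry extends the range. The argument is a form of the sphere bound
of channel coding~\cite{HP}.

\begin{proposition}\label{prop:iso}
If $\delta=0$, $\Sigma=\lambda I_n$ and $n\lambda\le t<t_1$, then
$W_2(P_\marg,Q_\marg)\le C_{d,t}\lambda$.
\end{proposition}

\begin{proof}
Constants may depend on $d$ and $t$. By \eqref{eq:trace} we may assume
$n\lambda>1$. Choose $\sqrt t<r<b$ and $q>1$ with $q^2b^2<t_1$. Inequality
\eqref{eq:split} holds for every $r>0$, and $\varepsilon\le e^{-c/\lambda}$ by
\eqref{eq:norm}. So it suffices to prove $p=O(e^{-cn})$.

Define $\mathcal Z$ and $A_z$ as in \eqref{eq:Az}, with a small fixed $\eta$. For
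$x\in A_z$ we then have
$2\langle x,z\rangle\ge\|z\|^2-2\eta r-\eta^2\ge(r/b)\|z\|^2$. So the cosine of the
angle between $x$ and $z$ is at least $\|z\|/(2b)$, and \eqref{eq:cap} gives
\[
\Prob(X\in A_z)\le\big(1-\|z\|^2/(4b^2)\big)_+^{(n-1)/2}.
\]
By Lemma~\ref{lem:pack} there are $O(1)$ points $z$ with $\|z\|<2$, and they
contribute $O(e^{-cn})$. Put $r_j:=2q^j$. For $j\ge1$, the points with
$r_{j-1}\le\|z\|\le r_j$ contribute
\[
O\Big(N_n(r_j)\,\big(1-r_j^2/(4q^2b^2)\big)_+^{(n-1)/2}\Big).
\]
This vanishes for all but finitely many $j$. For the others it is $O(e^{-cn})$,
because $1-r_j^2/(4q^2b^2)<1-r_j^2/(4t_1)\le e^{-2\Rate(r_j)}$.
\end{proof}

\paragraph{Interpretation}
Let $\delta=0$, $\tr\Sigma=t\in(1,2)$ and $d\lambda\to0$. Then $Y\to0$ and
$\|X\|\to\sqrt t$ in probability, so $X$ lies outside the tube with probability
tending to one. Linearization is nevertheless accurate. A ball of radius below
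$\sqrt2$ meets a number of charts that does not grow with $n$, so the noise has
too few distant sheets to choose from.

\section{$W_2$ stability of conditioning beyond the reach}\label{sec:cond}
The conditioning bound \cite[Thm.~IV.1]{SLS} contains the mass and second moment
of $P_\cond$ outside a chart, and leaves them as inputs. We bound them using only
the reach. In this section $\delta=0$ and $F(y):=y^\top\Sigma^{-1}y$. The positive
constants $C'$ and $c'$ depend only on $d$, $K$ and $t$.

\begin{theorem}[Stability of conditioning]\label{thm:cond}
Let $\tr\Sigma\le t$ and $\lambda/\lambda_{\min}(\Sigma)\le K<\infty$. Assume that
either \textup{(a)} $t<2e$, or \textup{(b)} $K=1$ and $t<t_2$. Then $P_\cond$ is
well defined, and
\[
W_2(P_\cond,Q_\cond)\le C'\lambda\qquad\text{whenever }\lambda\le c'.
\]
\end{theorem}

We need a packing bound for ellipsoids. The product of the long semi-axes is known
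to govern their covering numbers~\cite{DPP}. The version below has a prefactor
independent of the dimension, and it follows Blichfeldt's method of bounded
overlap~\cite{Blichfeldt}.

\begin{lemma}[Packing an ellipsoid]\label{lem:ell}
For $0<b<\sqrt2$ and $\mathcal E:=\{y:\sum_iy_i^2/a_i^2\le1\}$,
\[
N(\mathcal E)\le C_b\prod_i\max(1,a_i/b).
\]
\end{lemma}

\begin{proof}
Fix $b'\in(b,\sqrt2)$. Put $\theta_i:=\min(1,b^2/a_i^2)$ and
$\Theta:=\prod_i\sqrt{\theta_i}$. If all $\theta_i=1$, use \eqref{eq:rankin}.
Otherwise let $W$ have independent coordinates $W_i\sim\mathcal N(0,1-\theta_i)$,
and put $w:=(\E\|W\|^2)^{1/2}>0$. For $\tau>0$ and $y\in\mathcal E$, define
\[
\nu_\tau:=\mathcal L\big((\tau W_i/\sqrt{\theta_i})_i\big),\qquad
\nu_{\tau,y}:=\mathcal L\big(((1-\theta_i)y_i+\tau W_i)_i\big).
\]
Both are nondegenerate Gaussians on the span of the coordinates with $\theta_i<1$.
On that subspace,
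\[
\frac{d\nu_\tau}{d\nu_{\tau,y}}(x)
=\Theta\exp\Big(\frac{\|x-y\|^2-\sum_i\theta_iy_i^2}{2\tau^2}\Big).
\]
Since $\sum_i\theta_iy_i^2\le b^2$, this ratio is at least $\Theta$ on the shell
$b\le\|x-y\|\le b'$.

Under $\nu_{\tau,y}$ we have $x-y=-(\theta_iy_i)_i+\tau W$. As a function of
$\tau$, this is a ray that starts in $B(b)$ and moves at speed $\|W\|$. It spends
time at least $(b'-b)/\|W\|$ in the shell before time $2b'/\|W\|$. The
Paley--Zygmund and Markov inequalities, with $\E\|W\|^4\le3w^4$, give
\[
\Prob(w/2\le\|W\|\le4w)\ge\tfrac3{16}-\tfrac1{16}=\tfrac18.
\]
Let $\nu$ be the average of $\nu_\tau$ over $\tau$ uniform in $(0,4b'/w)$. It does
not depend on $y$, and by Fubini's theorem
\[
\nu(B(y,b'))\ge\Theta\cdot\frac18\cdot\frac{b'-b}{16b'}\qquad(y\in\mathcal E).
\]
Sum over a $2$-separated subset of $\mathcal E$. By \eqref{eq:rankin}, the left
sides add up to at most $2/(2-b'^2)$.
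\end{proof}

\begin{lemma}[Volume growth]\label{lem:growth}
Under \textup{(a)} or \textup{(b)}, there is $\alpha\in(0,1)$, depending only on
$t$, such that
\[
\Vol(\M\cap\{F\le u\})\le C'e^{\alpha u/2}\qquad(u>0).
\]
\end{lemma}

\begin{proof}
(a) The squared semi-axes of $\{F\le u\}$ add up to at most $ut$. Since
$\log\max(1,x)\le x^2/(2e)$, Lemmas~\ref{lem:pack} and~\ref{lem:ell} give the claim
with $\alpha=t/(eb^2)$. This is less than $1$ for $b$ close to $\sqrt2$.

(b) Now $\{F\le u\}=B(r)$ with $nr^2\le ut$. For $r<2$ the volume is at most $C^d$
by Lemma~\ref{lem:pack}. Choose $t'>t$ and $q>1$ with $q^2t'<t_2$. We claim that
\[
N_n(r)\le C'e^{nr^2/(2t')}\qquad(n\ge1,\ r\ge2).
\]
For $r$ above a constant depending on $t'$, this follows from $N_n(r)\le(1+r)^n$.
The remaining radii lie in finitely many intervals $[r_{j-1},r_j]$, where
$r_j=2q^j$. On each of them $N_n(r)\le N_n(r_j)$ and
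$\Rate(r_j)\le r_j^2/(2t_2)<r_{j-1}^2/(2t')$, which proves the claim.
Lemma~\ref{lem:pack} now gives the result with $\alpha=t/t'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
\emph{Interior.} Write $Q:=Q_\cond$. By Lemma~\ref{lem:chart},
$\|\Psi(v)-v\|\le3\|v\|^2$, and the Jacobian
$J=\det(I+\Gamma^\top\Gamma)^{1/2}$ of $\Psi$ satisfies
$0\le\log J(v)\le18d\|v\|^2$. Since $\|\Sigma^{-1}\|_\op\le K/\lambda$,
\[
e^{-F(\Psi(v))/2}J(v)=e^{-F(v)/2}e^{f(v)},\qquad
|f(v)|\le C_1\big(\|v\|^3/\lambda+\|v\|^2\big),
\]
where $C_1$ depends on $d$ and $K$. Fix $r_0:=\min(1/5,1/(32C_1))$ and assume
$\lambda\le r_0$. Then $|f(v)|\le\|v\|^2/(16\lambda)$ on $B_T(r_0)$.

Let $\omega:=e^f\mathbf 1_{B_T(r_0)}$. A sample $v$ from $Q$ can be coupled with a
standard Gaussian $G\in\R^d$ so that $\|v\|\le\sqrt\lambda\|G\|$. Using
$|e^f-1|\le|f|e^{|f|}$ on $B_T(r_0)$ and Markov's inequality outside it,
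\[
\int(\omega-1)^2dQ\le
C_1^2\lambda\,\E\big[(\|G\|^3+\|G\|^2)^2e^{\|G\|^2/8}\big]+d\lambda/r_0^2
\le C'\lambda.
\]
For small $\lambda$ we therefore have $\int\omega\,dQ\ge1/2$, and the probability
measure $Q'\propto\omega Q$ satisfies
$\mathrm{KL}(Q'\|Q)\le\chi^2(Q'\|Q)\le C'\lambda$. For a Gaussian $Q$ with
covariance at most $\lambda I$, Talagrand's inequality~\cite{Talagrand} states
that $W_2^2(Q',Q)\le2\lambda\,\mathrm{KL}(Q'\|Q)$. By Cauchy--Schwarz we also have
$W_2^2(\Psi_\#Q',Q')\le9\int\|v\|^4dQ'\le C'\lambda^2$. Hence
\begin{equation}\label{eq:interior}
W_2(\Psi_\#Q',Q)\le C'\lambda.
\end{equation}

\emph{Tail.} Let $\M_1:=\Psi(B_T(r_0))$, which contains $\M\cap B(r_0)$.
Integrating Lemma~\ref{lem:growth} over level sets gives
$\int_\M e^{-(1+\alpha)F/4}d\Vol\le C'$ for every $\lambda$, so $P_\cond$ is well
defined. Since $F(y)\ge\|y\|^2/\lambda$, for $\lambda\le1$ we get
\[
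\int_{\M\setminus\M_1}(1+\|y\|)^2e^{-F/2}d\Vol\le C'e^{-c'/\lambda}.
\]
On the other hand,
\[
\int_{\M_1}e^{-F/2}d\Vol\ge\tfrac12\int_Te^{-F/2}dv\ge\tfrac12(2\pi\lambda/K)^{d/2}.
\]
Now $\Psi_\#Q'=P_\cond(\cdot\mid\M_1)$. Couple it to $P_\cond$ by keeping the
samples in $\M_1$ and resampling the others. Since $\M_1\subset B(1)$, the squared
cost is at most $C'\lambda^{-d/2}e^{-c'/\lambda}\le C'\lambda^2$. Together with
\eqref{eq:interior}, this proves the theorem.
\end{proof}

\paragraph{Interpretation}
For isotropic noise of trace $t$, a sheet at distance $r$ has relative weight
$e^{-nr^2/(2t)}$, and there is room for about $e^{n\Rate(r)}$ such sheets. The
constant $t_2$ is the point at which their number can offset their weight.

\section{Worst-case examples}\label{sec:examples}
\subsection{Connected manifolds from finite packings}

\begin{lemma}[Realization]\label{lem:real}
Let $k\ge2$ and $L>0$, and let $S\subset\R^k$ be a nonempty finite set with
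pairwise distances greater than $2$. There is a compact connected smooth
$d$-manifold $\M\subset\R^k\times\R^d$ of reach at least $1$ that coincides with
$S\times\R^d$ in $B(L)$.
\end{lemma}

\begin{proof}
Choose a line $\Lambda\subset\R^k$ through $0$ that contains no difference of
distinct points of $S$. Take a smoothly embedded $d$-sphere in $\Lambda\times\R^d$
that coincides with $\{0\}\times\R^d$ in $B(10)$. Let $\theta>0$ be small, with
$\theta\|y\|\le1$ on $S$. The translates of the sphere by $(\theta y,0)$, $y\in S$,
are disjoint. Their codimension is at least $2$, so we can join them by thin tubes
along disjoint arcs outside $B(8)$. This gives a compact connected smooth manifold
$\M_0$ that coincides with $\theta S\times\R^d$ in $D_4$, where
$D_j:=\{(x,v):\|x\|\le j,\ \|v\|\le j\}$.

Fix a smooth radial $\chi:\R^d\to[0,1]$ that equals $0$ for $\|v\|\le1$ and $1$ for
$\|v\|\ge2$. For large $A\ge L$, put $a(v):=1+(A\theta-1)\chi(v/A)$. Then
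\[
1\le a\le A\theta,\qquad\|\nabla a\|\le C\theta,\qquad
\|\nabla^2a\|_\op\le C\theta/A.
\]
Obtain $\M$ from the dilate $A\M_0$ by replacing, inside $D_{4A}$, each sheet
$v\mapsto(A\theta y,v)$ with the graph $v\mapsto(a(v)y,v)$. These graphs are
disjoint, and nothing changes outside $D_{2A}$. So $\M$ is smooth, compact and
connected, and it coincides with $S\times\R^d$ in $B(L)$.

It remains to check \eqref{eq:federer}, which is automatic when $\|p-q\|\ge2$. If
$\|p-q\|<2$, then $p$ and $q$ are both outside $D_{3A}$ or both in $D_{4A}$. In the
first case, use the fact that $A\M_0$ has reach at least $1$ for large $A$. In the
second case, write $p=(a(v)y,v)$ and $q=(a(v')y',v')$. If $y\ne y'$, then
$\|p-q\|\ge\|y-y'\|-2C\theta\|y'\|>2$ for small $\theta$, a contradiction. So
$y=y'$, and Taylor's formula bounds the left side of \eqref{eq:federer} by
$C\|v-v'\|^2/A$.
\end{proof}

When $0\in S$, write $\M_S$ for such a manifold with $L:=2+\max_S\|y\|$. Then
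$T=\{0\}\times\R^d$ and $\M_S\cap B(2)\subset T$. Consequently,
\begin{equation}\label{eq:jump}
\|v\|\le1\ \text{ and }\ 2\langle x,y\rangle>\|y\|^2\text{ for some }y\in S
\quad\Longrightarrow\quad\|g(x,v)\|>2,
\end{equation}
because $(y,v)\in\M_S$ is then closer to $(x,v)$ than any point of $T$.

\subsection{Breakdown of the two operations}
We say that an operation \emph{breaks down} along a sequence of examples if
$\lambda\to0$ and $P_\bullet(B(2))\to0$. Since $Q_\bullet$ converges to the point
mass at $0$, this implies $\liminf W_2(P_\bullet,Q_\bullet)\ge2$.

\begin{theorem}[Breakdown]\label{thm:lower}
Fix $d\ge1$. The following hold on compact connected $d$-manifolds of reach at
least $1$.
\begin{itemize}
\item[\textup{(a)}] If $0\le\delta_0<1$ and $\delta_0^2+t>2$, marginalization
breaks down along a sequence with $\|\delta\|=\delta_0$, $\tr\Sigma=t$ and bounded
condition numbers.
\item[\textup{(b)}] For every sequence of covariances with $\tr\Sigma=t>27/8$ and
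$\lambda\to0$, there are manifolds on which marginalization breaks down with
$\delta=0$.
\item[\textup{(c)}] If $t>t_2$, conditioning breaks down along a sequence of
isotropic covariances with $\tr\Sigma=t$ and $\delta=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We separate the sheets in directions that carry little noise. Choose
$\sqrt2<a<b<\sqrt{\delta_0^2+t}$, and then $\eta\in(0,1/2)$ so small that
\[
a^2(1-\eta)>2,\qquad b(1-\eta)-2\eta>a,\qquad b^2<\delta_0^2+t-\eta^2.
\]
Let $u_1,\dots,u_J$ be an $\eta$-net of the unit sphere of $\R^k$, with
$J\le(3/\eta)^k$. Let $l=C_\eta k$ for a large integer $C_\eta$. By \eqref{eq:cap}
and a union bound, there are unit vectors $w_1,\dots,w_J\in\R^l$ with
$\langle w_i,w_j\rangle\le\eta$ for $i\ne j$. Let $S$ consist of $0$ and the points
$y_i:=a(u_i,w_i)$. Then $\|y_i\|^2=2a^2>4$ and $\|y_i-y_j\|^2\ge2a^2(1-\eta)>4$, so
$\M_S$ exists.

Take $\delta\in\R^k\times\{0\}\times\{0\}$ of norm $\delta_0$, and
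\[
\Sigma:=\frac{t-\eta^2}{k}I_k\oplus\frac{\eta^2}{l+d}I_{l+d}.
\]
As $k\to\infty$, the condition number stays bounded and $\lambda\to0$. Write
$X=(x_1,x_2,v)$. With probability tending to one, $\|x_1\|\ge b$ and
$\|(x_2,v)\|\le2\eta$. On this event, for some $i$,
\[
\langle(x_1,x_2),y_i\rangle\ge a\big(b(1-\eta)-2\eta\big)>a^2=\tfrac12\|y_i\|^2,
\]
and \eqref{eq:jump} applies.

(b) Here $n\ge t/\lambda\to\infty$. On the sphere of radius $\sqrt6$ in $\R^{n-d}$,
take a maximal set with pairwise distances greater than $2$, and add $0$ to form
$S$. By maximality, for each unit vector $u$ some $y\in S\setminus\{0\}$ has
$\|\sqrt6u-y\|\le2$, that is, $\langle u,y\rangle\ge4/\sqrt6$. So if
$\|x\|^2>27/8$, then $2\langle x,y\rangle>6=\|y\|^2$ for some $y\in S$. Write
$X=(x,v)$. We have $\E\|v\|^2\le d\lambda$ and
$\operatorname{Var}\|X\|^2\le2t\lambda$. Hence $v\to0$ and $\|x\|^2\to t$ in
probability, and \eqref{eq:jump} applies.

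(c) Choose $r\ge2$ and $q>1$ with $\Rate(r)>q^2r^2/(2t)$. Dilate a spherical code
of size $A_k(r)$ by $q$, and add $0$ to form $S$. Take $\Sigma=\lambda I$ with
$\lambda=t/(k+d)$. For the measure $e^{-F/2}d\Vol$ on $\M_S$, the ball $B(2)$ has
mass at most $(2\pi\lambda)^{d/2}$. Each disc $\{y\}\times\{\|v\|\le1\}$ with
$y\ne0$ has mass $(1-o(1))(2\pi\lambda)^{d/2}e^{-q^2r^2/(2\lambda)}$. Therefore
\[
P_\cond(B(2))\le(1+o(1))\,A_k(r)^{-1}e^{(k+d)q^2r^2/(2t)}.
\]
This tends to $0$ along a subsequence that attains the limit superior defining
$\Rate(r)$.
\end{proof}

Part (a) also shows that no bound of the form \eqref{eq:marg} holds for
$r>\sqrt2$, whatever its constants. Indeed, if $2<\delta_0^2+t<r^2$, both terms on
the right tend to $0$.

\begin{corollary}[The thresholds]\label{cor:main}
For every $d\ge1$:
\begin{itemize}
\item[\textup{(i)}] $t_\marg(\infty)=\lim_{K\to\infty}t_\marg(K)=2$, and
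$t_\cond(\infty)=0$.
\item[\textup{(ii)}] For every finite $K$,
\[
2\le t_\marg(K)\le\tfrac{27}8<2e\le t_\cond(K)<9.70.
\]
\item[\textup{(iii)}] $t_\cond(1)=t_2>6.23$, and $t_\marg(1)\ge t_1>2.29$.
\end{itemize}
\end{corollary}

\begin{proof}
The lower bounds are \eqref{eq:trace}, Proposition~\ref{prop:iso} and
Theorem~\ref{thm:cond}. The upper bounds follow from Theorem~\ref{thm:lower} and
monotonicity in $K$. For the numerical values, the upper bound in \eqref{eq:codes}
gives
\[
t_1\ge\inf_{r\ge2}\frac{r^4}{4(r^2-c_0)}=c_0>2.29,\qquad
t_2\ge\inf_{r\ge2}\frac{r^2}{\log(r^2/c_0)}=ec_0>6.23.
\]
The lower bound in \eqref{eq:codes} at $r=3$ gives $t_2\le9/\log(81/32)<9.70$.

It remains to show $t_\cond(\infty)=0$. Let $\M$ be a unit sphere through $0$ in
$\R^{d+1}$, and let $\Sigma=\lambda I_T\oplus\tau$. As $\tau\to0$, the law $P_\cond$
converges to the point mass at $0$, since $\M\cap T=\{0\}$. But
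$Q_\cond=\mathcal N(0,\lambda I_T)$, so the error tends to $\sqrt{d\lambda}$. Since
$\tr\Sigma\le(d+1)\lambda$, no $t>0$ is safe.
\end{proof}

\section{Discussion}\label{sec:discussion}
\paragraph{A joint validity test}
The test $\sqrt{\|\Sigma\|_\op}\lesssim\rho/6$ of~\cite{SLS} was designed for
individual low-dimensional variables. By Theorem~\ref{thm:lower}, no test on
$\|\Sigma\|_\op/\rho$ alone extends to all dimensions. For a concrete case, take
the construction in part (b) with $n=200$, $d=1$ and $\Sigma=(\rho/6)^2I$. Since
$\Prob(\chi^2_{199}\le121.5)\le e^{-77.5^2/796}<6\cdot10^{-4}$, the projection onto
this closed curve lands more than $2\rho$ from the mean with probability above
$0.999$. The missing condition for localization is
\[
\|\delta\|^2+\tr\Sigma<2\rho^2,
\]
and the constant $2$ cannot be increased for any offset.

\paragraph{Which operation fails first}
The answer depends on the condition number. Conditioning is sensitive to very
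small normal variances, as the precision-dependent term in \cite[Thm.~IV.1]{SLS}
suggests, and this is why $t_\cond(\infty)=0$. With a bounded condition number,
the order reverses. For any such sequence of covariances with $\lambda\to0$ and
fixed trace between $\frac{27}8\rho^2$ and $2e\rho^2$, linearized conditioning is
asymptotically exact on every manifold of reach $\rho$. On some of the same
manifolds, linearized marginalization is wrong by at least $2\rho-o(1)$.

\paragraph{Relation to spherical codes}
If the lower bound in \eqref{eq:codes} is tight, then
$t_1=\min_{r\ge2}r^6/(4(r^2-2)^2)=27/8$, and so $t_\marg(1)=27/8$. An isotropic
counterexample below $27/8$ would therefore give spherical codes exponentially
larger than the Chabauty--Shannon--Wyner bound. The Kabatiansky--Levenshtein bound
was improved in 2026; see the account in~\cite{Barg}. Any better upper bound on
$\Rate$ can be inserted in \eqref{eq:t12}. We used the classical one for its closed
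form.

\paragraph{Limitations}
For finite $K$ we only bracket $t_\marg(K)$, and for $1<K<\infty$ we only bracket
$t_\cond(K)$. The formula for $t_\cond(1)$ is exact, but its value depends on the
unknown function $\Rate$. The conditioning theorem assumes $\mu\in\M$, and its
constants depend on $d$ and $K$. The thresholds are worst-case and
high-dimensional, so they do not contradict the experiments of~\cite{SLS}, and a
particular manifold may tolerate much more noise. The constants in the error
bounds have not been optimized.

\section{Conclusion}\label{sec:conclusion}
Tangent-linearized marginalization remains valid for noise of norm up to $\sqrt2$
times the reach, and in general no further. For covariances of bounded condition
number, conditioning remains valid strictly longer. Its isotropic threshold is
determined exactly by the rate of spherical codes. It remains open whether the
isotropic marginalization threshold equals $27/8$, and whether $t_\cond(K)$ is the
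same for all finite $K$.

\begin{thebibliography}{99}\small
\bibitem{GFB} Z.~C. Guo, J.~R. Forbes and T.~D. Barfoot, Marginalizing and
conditioning Gaussians onto linear approximations of smooth manifolds with
applications in robotics, \emph{ICRA}, 2025.
\bibitem{SLS} J.~Seo, H.~Lee and J.~Sim, Distributional stability of
tangent-linearized Gaussian inference on smooth manifolds, arXiv:2602.19179.
\bibitem{Shen} Y.~Shen, S.~Wang, A.~Lamy, M.~Avagyan and J.~Wright, Local averaging
accurately distills manifold structure from noisy data, arXiv:2506.18761.
\bibitem{ZZW} X.~Zhou, J.~Zhang and S.~J. Wright, An optimization framework for
denoising generation, arXiv:2611.22202.
\bibitem{FILN} C.~Fefferman, S.~Ivanov, M.~Lassas and H.~Narayanan, Fitting a
manifold to data in the presence of large noise, arXiv:2312.10598.
\bibitem{Shannon} C.~E. Shannon, Communication in the presence of noise,
\emph{Proc. IRE} 37, 1949.
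\bibitem{PSW} F.~Pernice, O.~Sprumont and M.~Wootters, List-decoding capacity
implies capacity on the $q$-ary symmetric channel, \emph{STOC}, 2025.
\bibitem{KH} D.~Kougang-Yombi and J.~H\k{a}z{\l}a, Weight distribution bounds to
relate minimum distance, list decoding, and symmetric channel performance,
arXiv:2604.02994.
\bibitem{CDLP} K.-M. Chung, D.~Dadush, F.-H. Liu and C.~Peikert, On the lattice
smoothing parameter problem, \emph{CCC}, 2013.
\bibitem{DDRT} T.~Debris-Alazard, L.~Ducas, N.~Resch and J.-P. Tillich, Smoothing
codes and lattices: systematic study and new bounds, arXiv:2205.10552.
\bibitem{Federer} H.~Federer, Curvature measures, \emph{Trans. Amer. Math. Soc.}
93, 1959.
\bibitem{BLW} J.-D. Boissonnat, A.~Lieutier and M.~Wintraecken, The reach, metric
distortion, geodesic convexity and the variation of tangent spaces, \emph{J. Appl.
Comput. Topol.} 3, 2019.
\bibitem{Blichfeldt} H.~F. Blichfeldt, The minimum value of quadratic forms, and
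the closest packing of spheres, \emph{Math. Ann.} 101, 1929.
\bibitem{Rankin} R.~A. Rankin, The closest packing of spherical caps in $n$
dimensions, \emph{Proc. Glasgow Math. Assoc.} 2, 1955.
\bibitem{KL} G.~A. Kabatiansky and V.~I. Levenshtein, Bounds for packings on a
sphere and in space, \emph{Probl. Inf. Transm.} 14, 1978.
\bibitem{CS} J.~H. Conway and N.~J.~A. Sloane, \emph{Sphere Packings, Lattices and
Groups}, 3rd ed., Springer, 1999.
\bibitem{Ledoux} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}, AMS,
2001.
\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge
Univ. Press, 2018.
\bibitem{HP} H.~Herzberg and G.~Poltyrev, Techniques of bounding the probability of
decoding error for block coded modulation structures, \emph{IEEE Trans. Inf.
Theory} 40, 1994.
\bibitem{DPP} I.~Dumer, M.~S. Pinsker and V.~V. Prelov, On coverings of ellipsoids
in Euclidean spaces, \emph{IEEE Trans. Inf. Theory} 50, 2004.
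\bibitem{Talagrand} M.~Talagrand, Transportation cost for Gaussian and other
product measures, \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{Barg} A.~Barg, Comments on the recent improvements of the MRRW bounds,
arXiv:2609.01860.
\end{thebibliography}

\end{document}
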